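# On Prediction with Polynomial Autoregressive Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized prediction of an arbitrary binary sequence of length $n$ when the experts are all $[0,1]$-valued polynomials of degree at most $d$ in the last $k$ bits. Degree one essentially gives the linear predictors and degree $k$ gives the Markov experts, the two main examples of Cesa-Bianchi and Lugosi. Let $D$ be the number of multilinear monomials of degree at most $d$, and let $L=1+\ln(2^k/D)$. For $n\ge D$ we prove that the minimax regret is at least an absolute constant times $\sqrt{nD/L}$. For $d\ge2$, this bound is tight up to an absolute constant if $d\ge\ln k$, and in all cases up to the smaller of $O(\ln^2k)$ and a factor depending only on $d$. When $\ln k\le d\le k/4$, the regret has order $\min\{n,\sqrt{nD/k}\}$ for every $n$. We also find the Gaussian width of the set of bounded polynomials, up to absolute constants, for all $2\le d\le k$.

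## 1 Introduction

A predictor is shown bits $y_1,\dots,y_n$ one at a time. Before seeing $y_t$ it announces a number $P_t\in[0,1]$, and it then pays $|P_t-y_t|$. Its total loss is compared with that of a class $\mathcal F$ of *experts*, each of which computes a prediction $F_t\in[0,1]$ from the past. Our experts look at the last $k\ge2$ bits, so the sequence comes with an arbitrary prefix $y_{1-k},\dots,y_0$, known to the predictor. The *minimax regret* is

$$
V_n(\mathcal F)=\min_P\ \max_{y_{1-k},\dots,y_n}\left(\sum_{t=1}^n|P_t-y_t|-\inf_{F\in\mathcal F}\sum_{t=1}^n|F_t-y_t|\right).
$$

Cesa-Bianchi and Lugosi [3] found the order of this quantity for two classes. For convex combinations of the last $k$ bits it is $\sqrt{n\ln k}$ as $n\to\infty$. For Markov experts, which are arbitrary functions of the last $k$ bits, it is $\sqrt{2^kn}$ once $n$ exceeds a constant times $k^24^k$. The upper bound in the second case is due to Feder, Merhav, and Gutman [9].

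These classes lie at the two ends of a natural scale. Let $\mathcal P_{k,d}$ consist of the experts
$$F_t=q(y_{t-1},\dots,y_{t-k}),$$
where $q$ is a real polynomial of degree at most $d$ mapping $\{0,1\}^k$ into $[0,1]$. Then $\mathcal P_{k,1}$ is the convex hull of the experts $0$, $1$, $y_{t-i}$ and $1-y_{t-i}$, while $\mathcal P_{k,k}$ is the Markov class. The linear class has much smaller regret than its number of parameters suggests, and the Markov class does not. We ask how much can be gained over parameter counting at intermediate degrees.

Put
$$
D=\sum_{j=0}^d\binom kj,\qquad L=1+\ln\frac{2^k}{D}.
$$
Our main result is that, for $n\ge D$ and $\max\{2,\ln k\}\le d\le k$,
$$
c\sqrt{\frac{nD}{L}}\ \le\ V_n(\mathcal P_{k,d})\ \le\ C\sqrt{\frac{nD}{L}}. \tag{1}
$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change. The lower bound holds for every degree. For $2\le d<\ln k$, our upper bound loses a factor which is $O(\ln^2k)$ and is also bounded in terms of $d$ alone. In particular, the logarithmic dependence on $k$ found in [3] already fails at degree two, where the regret has order $\sqrt{nk}$ for $n\ge D$.

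The chaining bound of [3, Theorem 7], applied to a shrunken copy of the class, cannot go below order $\sqrt{nD}$. Indeed, comparing volumes shows that the uniform covering numbers at a constant scale are exponential in $D$. Han, Rakhlin, and Sridharan [12], building on [19], bound the regret against history-dependent experts by a sequential Rademacher complexity. We use their reduction, and our task is to estimate that complexity. Drenska and Calder [6] study the limit $n\to\infty$ for a fixed finite set of experts with finite memory.

The closest tool for bounded polynomials is the Bohnenblust–Hille inequality on the cube, in the form proved by Defant, Mastyło, and Pérez [5]. Eskenazis and Ivanisvili [7] introduced it into learning theory, and it is applied to metric entropy in [8]. For fixed $d\geq2$ and $n\to\infty$, the order $\sqrt{nk^{d-1}}$ can be assembled from this inequality and classical estimates for random polynomials [14]. This route does not capture the dependence on the degree. Even with Bohnenblust–Hille constant one, its bound would exceed (1) by a factor of order $\sqrt d$ throughout $\ln k\le d\le k/4$.

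Section 2 restates the problem in terms of vector martingales. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats small degrees and the Gaussian width. Section 6 deals with sequences shorter than $D$.

## 2 Reduction to vector martingales

Let $\mu$ be the uniform distribution on $\Omega=\{-1,1\}^k$, and let $\chi_S(x)=\prod_{i\in S}x_i$. Denote by $\mathcal H$ the span of the $\chi_S$ with $|S|\le d$, equipped with the inner product and norm of $L_2(\mu)$. Define
$$
\mathcal B=\{f\in\mathcal H:\|f\|_\infty\le1\},\qquad \|u\|_*=\max_{f\in\mathcal B}\langle f,u\rangle\le\|u\|.
$$
The kernel $K_x=\sum_{|S|\le d}\chi_S(x)\chi_S$ satisfies, for all $f\in\mathcal H$,
$$
\langle f,K_x\rangle=f(x),\qquad \|K_x\|^2=D,\qquad\text{and hence}\qquad \|f\|_\infty\le\sqrt D\,\|f\|. \tag{2}
$$
We write $u\otimes u$ for the operator $f\mapsto\langle f,u\rangle u$. Note that $1\le L\le k$ for $d\ge2$, and that $L\ge k/8$ for $d\le k/4$ by Hoeffding's inequality.

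With $z_t=2y_t-1$, each expert corresponds to some $f\in\mathcal B$ and has loss $(1-z_tf(z_{t-1},\dots,z_{t-k}))/2$ at time $t$. Let $Z_{1-k},\dots,Z_n$ be independent uniform signs, and set
$$
X_t=(Z_{t-1},\dots,Z_{t-k}),\qquad h=\sum_{t=1}^nZ_tK_{X_t},\qquad R_n=\sup\mathbf E\left\|\sum_{t=1}^nZ_tK_{x_t}\right\|_*.
$$
The supremum is over all choices of $x_t\in\Omega$ as functions of $Z_1,\dots,Z_{t-1}$. Abbreviating $V_n=V_n(\mathcal P_{k,d})$, we have
$$
\tfrac12\mathbf E\|h\|_*\le V_n\le R_n,\qquad\qquad \mathbf E\|h\|_*\le R_n\le\sqrt{nD}. \tag{3}
$$

The first inequality is [3, Theorem 10]. It holds because every predictor has expected loss $n/2$ on fair coin tosses.

For the second, fix the prefix. By [12, Theorem 1], the regret is at most twice the supremum of $\mathbf E\sup_F\sum_tZ_t|F_t(w_1,\dots,w_{t-1})-y'_t|$ over bits $w_t,y'_t$ that are functions of $Z_1,\dots,Z_{t-1}$. The variables $Z_t(1-2y'_t)$ are again independent signs generating the same filtration, so this expectation is at most $R_n/2$.

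The last two inequalities follow by conditioning on the prefix and by orthogonality of martingale increments.

Call a sequence *predictable* if its $t$-th term is a function of the $Z_s$ with $s<t$. For predictable real $\alpha_t$, the usual exponential supermartingale gives
$$
\mathbf P\left\{\sum_tZ_t\alpha_t>\sqrt{2Qx},\ \ \sum_t\alpha_t^2\le Q\right\}\le e^{-x}. \tag{4}
$$

Both of our main proofs damp the directions in which many of the vectors $K_{x_t}$ have accumulated. The computation is familiar from on-line ridge regression [1].

**Lemma 1** *Let $x_1,\dots,x_n\in\Omega$ and $\gamma>0$. Put $M_t=\sum_{s\le t}K_{x_s}\otimes K_{x_s}$ and $v_t=\gamma(\gamma I+M_t)^{-1}K_{x_t}$. Then*

1. *$\|v_t\|^2\le D$ and $\sum_tv_t\otimes v_t\preceq\gamma I$;*
2. *$\sum_tv_t(x_t)\ge nD-\operatorname{tr}(M_n^2)/\gamma$;*
3. *$e_t=K_{x_t}-v_t$ satisfies $\langle e_t,(nI+M_t)^{-1}e_t\rangle\le D/\gamma$.*

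**Proof.** The bound on $\|v_t\|$ is clear. The Sherman–Morrison formula gives
$$
(\gamma I+M_{t-1})^{-1}-(\gamma I+M_t)^{-1}=\frac{v_t\otimes v_t}{\gamma^2(1-v_t(x_t)/\gamma)}\succeq\frac{v_t\otimes v_t}{\gamma^2},
$$
and summing over $t$ proves part 1. For part 2, use $(\gamma I+M_t)^{-1}\succeq(\gamma I+M_n)^{-1}$, and then apply $\gamma x/(\gamma+x)\ge x-x^2/\gamma$ to the eigenvalues of $M_n$. Part 3 holds because $e_t=M_t(\gamma I+M_t)^{-1}K_{x_t}$ and $x^2/((\gamma+x)^2(n+x))\le1/\gamma$ for $x\ge0$. □

## 3 The lower bound

**Theorem 2** *For all $1\le d\le k$ and $n\ge D$,*
$$
V_n\ge\tfrac12\mathbf E\|h\|_*\ge c\sqrt{nD/L}.
$$

**Remark.** For $d=k$ this extends the Markov lower bound of [3, Theorem 13] to all $n\ge2^k$. The proof does not use the decoupling condition of that paper.

If $\|h\|_*$ were small, Maurey's sampling argument [17] would place $h$ near a small fixed set. We rule this out with a second martingale which correlates with $h$ but is subgaussian in every fixed direction. The logarithm $L$ arises as in the volume estimates for polytopes of Carl and Pajor [2] and Gluskin [10]. We first record a moment estimate.

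**Lemma 3** *Let $v_t\in\mathcal H$ be predictable, with $\|v_t\|^2\le D$ and $\mathbf E\sum_tv_t(X_t)\ge nD/2$. Put $\tilde h=\sum_tZ_tv_t$. Then $\mathbf E\|h\|^4$ and $\mathbf E\|\tilde h\|^4$ are at most $3n^2D^2$, and*
$$
\mathbf P\{\langle h,\tilde h\rangle\ge nD/4\}\ge1/48.
$$

**Proof.** For fixed $u,v$ with $\|v\|^2\le D$ and a uniform sign $Z$,
$$\mathbf E\|u+Zv\|^4\le\|u\|^4+6D\|u\|^2+D^2.$$
Iterating gives the fourth moment bounds, and therefore $\mathbf E\langle h,\tilde h\rangle^2\le3n^2D^2$. Let $p$ be the probability in question. By orthogonality of increments and the Cauchy–Schwarz inequality,
$$
nD/2\le\mathbf E\sum_tv_t(X_t)=\mathbf E\langle h,\tilde h\rangle\le nD/4+nD\sqrt{3p}. \qquad □
$$

**Proof of Theorem 2.** For $s<t$, the coordinatewise product of $X_s$ and $X_t$ is uniform on $\Omega$. Indeed, in the order $i=k,\dots,1$, each product $Z_{s-i}Z_{t-i}$ involves a sign that has not appeared before. Consequently $\mathbf EK_{X_s}(X_t)^2=D$ and, with $x_t=X_t$ in Lemma 1,
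$$
\mathbf E\operatorname{tr}(M_n^2)\le nD^2+n^2D. \tag{5}
$$
Take $\gamma=4n$. Since $n\ge D$, the vectors $v_t$ of Lemma 1 satisfy the assumptions of Lemma 3.

Let $m=\lfloor\alpha D/L\rfloor$, where $\alpha\in(0,1)$ is an absolute constant to be chosen. If $m=0$, the theorem follows from $\mathbf E\|h\|_*\ge\mathbf E|\sum_tZ_t|\ge\sqrt{n/2}$. Otherwise put $\Gamma=\sqrt{nm}/100$, and let $\mathcal U$ be the set of all vectors
$$\frac{\Gamma}{m}\sum_{j=1}^m\pm K_{w_j},\qquad w_1,\dots,w_m\in\Omega.$$
Counting multisets gives $|\mathcal U|\le(3e2^k/m)^m$. Hence, for small enough $\alpha$,
$$
\ln(216|\mathcal U|)\le m\ln\frac{648e2^k}{m}\le\alpha D\left(2+\ln\frac{648}\alpha\right)\le\frac D{20000}.
$$

By part 1 of Lemma 1 and (4), with probability at least $1-1/216$,
$$
\langle u,\tilde h\rangle\le\|u\|\sqrt{8n\ln(216|\mathcal U|)}\le\|u\|\sqrt{nD}/50\qquad\text{for all }u\in\mathcal U.
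$$
By the fourth moment bounds, $\max\{\|h\|,\|\tilde h\|\}\le6\sqrt{nD}$ with probability at least $1-1/216$. With probability at least $1/48-1/108>1/100$, both events occur and also $\langle h,\tilde h\rangle\ge nD/4$.

We claim that $\|h\|_*>\Gamma$ in this case. Suppose not. Since $\mathcal B$ is the polar of $\{\pm K_w:w\in\Omega\}$, the vector $h/\Gamma$ is a convex combination of the $\pm K_w$. Averaging $m$ independent draws from this combination shows that some $u\in\mathcal U$ satisfies
$$\|h-u\|\le\Gamma\sqrt{D/m}=\sqrt{nD}/100.$$
Then $\|u\|\le7\sqrt{nD}$, and
$$
\langle h,\tilde h\rangle\le\langle u,\tilde h\rangle+\|h-u\|\,\|\tilde h\|\le(0.14+0.06)nD<nD/4,
$$
a contradiction. Thus $\mathbf E\|h\|_*\ge\Gamma/100$, and $m\ge\alpha D/(2L)$ finishes the proof. □

## 4 A matching upper bound

**Theorem 4** *For all $2\le d\le k$ and $n\ge1$,*
$$
V_n\le R_n\le C\,L^{7/d}\sqrt{nD/L}.
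$$

For $d\ge\ln k$ we have $L^{7/d}\le e^7$, so Theorems 2 and 4 give (1).

To bound $\|u\|_*$ it suffices to find a function on $\Omega$ with small $L_1$ norm whose projection on $\mathcal H$ is close to $u$. We build such a function from one exponential martingale for each point of the cube. The projection error is controlled by a second moment computation, in the spirit of the treatment of high-temperature spin glasses by Comets and Neveu [4]. That computation involves the probability measures
$$
d\nu_w=D^{-1}K_w^2\,d\mu,\qquad w\in\Omega.
$$
The first lemma says that a polynomial of small norm is rarely large under $\nu_w$. Related uncertainty principles appear in [18].

**Lemma 5** *Let $w\in\Omega$, $u\in\mathcal H$, $\Theta\ge1$, and $\|u\|^2\le\Theta/D$.*

*(a) If $k\Theta^{-1/d}\ge9ed$, then $\nu_w\{|u|\ge1\}\le\exp(-k\Theta^{-1/d}/22)$.*

*(b) If $d\ge14$ and $\Theta=4L^7$, then $\nu_w\{|u|\ge1\}\le C_1\exp(-c_1L^{1-7/d})$, where $C_1$ and $c_1\in(0,1]$ are absolute constants.*

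**Proof.** By the Cauchy–Schwarz inequality,
$$
\nu_w\{|u|\ge1\}\le D^{-1}\|K_w\|_4^2\ \mu\{|u|\ge1\}^{1/2}. \tag{6}
$$
We use the hypercontractive inequality $\|f\|_p\le(p-1)^{d/2}\|f\|$, valid for $f\in\mathcal H$ and $p\ge2$ [15, Theorem 9.21].

For (a), take $p=k\Theta^{-1/d}/(ed)\ge9$. As $D\ge(k/d)^d$, we get
$$\mu\{|u|\ge1\}\le(p^d\Theta/D)^{p/2}\le e^{-pd/2}.$$
So (6) is at most $3^de^{-pd/4}\le e^{-pd/8}$, which proves (a).

Part (b) follows from (a) unless $k<9ed(4k^7)^{1/d}$. Since $d\ge14$, this inequality implies $\sqrt k<28d$. Then $(4k^7)^{1/d}$ is bounded, and the same inequality yields $d\ge c_0k$ for an absolute $c_0>0$. If $d\ge k/2$, then $L\le2$ and there is nothing to prove. So assume $c_0k\le d<k/2$.

Chebyshev's inequality bounds (6) by $\sqrt{\Theta\mathcal E}$, where
$$
\mathcal E=D^{-3}\|K_w\|_4^4=\mathbf P\{|S_1\triangle S_2\triangle S_3|\le d\}
$$
and the $S_i$ are independent and uniform among the $D$ sets of size at most $d$. It is enough to show that $\mathcal E\le Ce^{-cL}$.

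Whenever $d\le k/2$, we have $\binom k{i-1}\le\frac35\binom ki$ for $i\le3d/4$, and therefore
$$
\sum_{j\le d/2}\binom kj\le(3/5)^{\lfloor d/4\rfloor}D. \tag{7}
$$
Put $T=S_1\triangle S_2$. Each value of $T$ has probability at most $1/D$, so $\mathbf P\{|T|\le d/2\}\le(3/5)^{\lfloor d/4\rfloor}$.

Now fix $T$ with $|T|>d/2$, and write $m=k-|T|$ and $\Delta=k-2d$. If $|S|\le d$ and $|S\triangle T|\le d$, then adding the two inequalities gives
$$m-2|S\setminus T|\ge\Delta.$$
This is impossible if $m<\Delta$. Otherwise, by Chernoff's bound, it holds for at most a fraction $e^{-m\phi(\Delta/m)}$ of all $2^k$ sets $S$, where
$$
\phi(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
$$
Let $H=k\phi(\Delta/k)$. Since $\phi(x)/x^2$ increases on $(0,1]$,
$$
m\phi(\Delta/m)\ge(k/m)H\ge(1+c_0/2)H.
$$

It remains to compare $H$ with $L$. Let $N$ be binomial with parameters $k$ and $d/k$, and let $\sigma^2=d(k-d)/k$. The integer mean $d$ is a median of $N$ [13], so Chebyshev's inequality gives $\mathbf P\{d-2\sigma\le N\le d\}\ge1/4$. Moreover,
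$$
2^{-k}\binom k{d-i}=e^{-H}\left(\frac d{k-d}\right)^i\mathbf P\{N=d-i\}.
$$
From $\ln x\le\sqrt x-1/\sqrt x$ for $x\ge1$ we get $\sigma\ln\frac{k-d}d\le\Delta/\sqrt k\le\sqrt{2H}$. Hence
$$2^{-k}D\ge\tfrac14e^{-H-2\sqrt{2H}},$$
and in particular $L\le5+2H$. Collecting the estimates and using $d\ge c_0L$,
$$
\mathcal E\le(3/5)^{\lfloor d/4\rfloor}+4\exp\left(2\sqrt{2H}-c_0H/2\right)\le Ce^{-cL}. \qquad □
$$

We turn to the construction. Let $W$ be a standard Brownian motion, and put $\xi_t=W_t-W_{t-1}$. Let $a_1,\dots,a_n\in\mathcal H$ be random, with $a_t$ determined by $W$ up to time $t-1$. Assume that $\Sigma=\sum_ta_t\otimes a_t$ always satisfies
$$
\operatorname{tr}\Sigma\le1,\qquad\Sigma\preceq(\theta/D)I \tag{8}
$$
for some number $\theta$. Extend the sequence by setting $a_r=a_t$ for real $r\in(t-1,t]$. Given $\lambda>0$, define for each $w\in\Omega$
$$
s_r(w)=1+\int_0^ra_q(w)^2dq,\qquad b_r(w)=\frac{\lambda a_r(w)}{s_r(w)},
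$$
$$
g_r(w)=\exp\left(\int_0^rb_q(w)\,dW_q-\frac12\int_0^rb_q(w)^2dq\right).
$$
The normalization ensures that
$$
\int_0^nb_r(w)^2dr=\lambda^2\left(1-\frac1{s_n(w)}\right)\le\lambda^2. \tag{9}
$$
Thus each $g_r(w)$ is a martingale with mean one and finite moments of all orders.

**Lemma 6** *Assume (8), and let*
$$
\eta=\iint\big(\mathbf E[g_n(w)g_n(w')]-1\big)\,d\nu_{w'}(w)\,d\mu(w').
$$
*Then $\eta\ge0$ and*
$$
\mathbf E\left\|\sum_t\xi_ta_t\right\|_*\le\frac2\lambda\left(2+\sqrt{\theta\eta}\right)+\sqrt{\theta\eta}.
$$

**Proof.** Consider the operator-valued martingale
$$A_r=\int(g_r(w)-1)\,K_w\otimes K_w\,d\mu(w).$$
By (2), we have $\langle f,(I+A_r)u\rangle=\int g_rfu\,d\mu$ for $f,u\in\mathcal H$, and $\mathbf E\operatorname{tr}(A_n^2)=\eta D$.

Define $\psi(w)=\int_0^ng_r(w)a_r(w)\,dW_r$. Almost surely, for all $f\in\mathcal H$,
$$
\int f\psi\,d\mu=\Big\langle f,\sum_t\xi_ta_t\Big\rangle+\Big\langle f,\int_0^nA_ra_r\,dW_r\Big\rangle,
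$$
as one checks on a basis. Consequently,
$$
\left\|\sum_t\xi_ta_t\right\|_*\le\|\psi\|_1+\left\|\int_0^nA_ra_r\,dW_r\right\|.
$$

The vector $a_r$ is known at time $r$, so the conditional Jensen inequality lets us replace $A_r$ by $A_n$. By Itô's isometry, the second term has mean square
$$
\mathbf E\int_0^n\|A_ra_r\|^2dr\le\mathbf E\int_0^n\|A_na_r\|^2dr=\mathbf E\operatorname{tr}(A_n^2\Sigma)\le\theta\eta.
$$

For the first term, integration by parts gives, at each $w$,
$$
\lambda\psi=\int_0^ns_r\,dg_r=s_ng_n-\left(1+\int_0^ng_r\,ds_r\right).
$$
This is a difference of two nonnegative variables with equal means. Therefore
$$
\mathbf E\|\psi\|_1\le\frac2\lambda\,\mathbf E\int s_ng_n\,d\mu=\frac2\lambda\Big(1+\mathbf E\operatorname{tr}\big((I+A_n)\Sigma\big)\Big)\le\frac2\lambda\left(2+\sqrt{\theta\eta}\right).
$$
The last step uses the Cauchy–Schwarz inequality and $\operatorname{tr}(\Sigma^2)\le\theta/D$. □

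**Proof of Theorem 4.** For $d<14$ the claim follows from $R_n\le\sqrt{nD}$. So let $d\ge14$. Fix $x_t$ as in the definition of $R_n$, and write $K_{x_t}=v_t+e_t$ using Lemma 1 with $\gamma=nL$.

We first dispose of the $e_t$. Put $J_t=\sum_{s\le t}Z_se_s$ and $N_t=nI+M_t$. The operators $N_t$ are predictable and increasing, so part 3 of Lemma 1 yields
$$
\mathbf E\langle J_t,N_t^{-1}J_t\rangle\le\mathbf E\langle J_{t-1},N_{t-1}^{-1}J_{t-1}\rangle+D/\gamma.
$$
Every $f\in\mathcal B$ has $\langle f,N_nf\rangle=n\|f\|^2+\sum_tf(x_t)^2\le2n$. The Cauchy–Schwarz inequality now gives
$$
\mathbf E\|J_n\|_*\le\sqrt{2nD/L}. \tag{10}
$$

Next, realize $Z_t$ as the sign of $\xi_t$, and put $a_t=v_t/\sqrt{nD}$. Then (8) holds with $\theta=L$. Conditioning on all the signs and using Jensen's inequality,
$$
\mathbf E\left\|\sum_tZ_tv_t\right\|_*\le\sqrt{\pi nD/2}\ \mathbf E\left\|\sum_t\xi_ta_t\right\|_*. \tag{11}
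$$
Choose $\lambda^2=c_1L^{1-7/d}/12$, so that $c_1\sqrt L/12\le\lambda^2\le L$. We show that $\eta\le C/L^2$. Lemma 6 then bounds (11) by $C\sqrt{nD}/\lambda$, which together with (10) proves the theorem.

Let $\rho(w,w')=\int_0^nb_r(w)b_r(w')\,dr$. By (9), $|\rho|\le\lambda^2$. We have $g_n(w)g_n(w')=e^{\rho(w,w')}\tilde g$, where $\tilde g$ is the terminal value of the exponential martingale with integrand $b_r(w)+b_r(w')$. Here $\mathbf E\tilde g=1$ and $\mathbf E\tilde g^2\le e^{4\lambda^2}$, so
$$
\mathbf E[g_n(w)g_n(w')]\le e^{1/L^2}+e^{3\lambda^2}\,\mathbf P\{\rho(w,w')>L^{-2}\}^{1/2}. \tag{12}
$$

Fix $w'$ and a path of $W$, and consider the polynomials
$$U_r=\lambda\int_0^rb_q(w')\,a_q\,dq\ \in\mathcal H.$$
Then $\rho(w,w')=\int_0^ns_r(w)^{-1}dU_r(w)$. Since $1/s_r(w)$ is positive and nonincreasing and starts at one, integration by parts shows that
$$\rho(w,w')\le\max_rU_r(w).$$
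By (8) and the Cauchy–Schwarz inequality, for $r'\le r$,
$$
\|U_r-U_{r'}\|^2\le\frac{\lambda^2L}D\int_{r'}^rb_q(w')^2dq.
$$
In particular, $\|U_r\|^2\le L^3/D$.

Divide $[0,n]$ into $\lceil4L^7\rceil$ intervals carrying equal shares of $\int b_q(w')^2dq$. By (2) and (9), $U_r$ varies by at most $1/(2L^2)$ in the uniform norm on each interval. Hence $\rho(w,w')>L^{-2}$ implies $2L^2U_r(w)\ge1$ at one of the right endpoints $r$. Lemma 5(b) applies to each polynomial $2L^2U_r$, and so
$$
\nu_{w'}\{w:\rho(w,w')>L^{-2}\}\le5L^7C_1e^{-12\lambda^2}.
$$
This holds for every $w'$ and every path. Integrating (12) and using the concavity of the square root,
$$
\eta\le2L^{-2}+CL^{7/2}e^{-3\lambda^2}\le CL^{-2}. \qquad □
$$

## 5 Small degrees

When $d$ is much smaller than $\ln k$, the factor $L^{7/d}$ is large, and two simpler arguments do better. The first is a direct application of the Bohnenblust–Hille inequality [5]. It states that every $f=\sum_S\hat f(S)\chi_S\in\mathcal H$ satisfies
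$$
\left(\sum_S|\hat f(S)|^{2d/(d+1)}\right)^{(d+1)/(2d)}\le B_d\|f\|_\infty,
$$
where $B_d$ depends only on $d$.

**Theorem 7** *For all $n\ge1$ and $2\le d\le k$,*
$$
R_n\le2B_d\sqrt d\,\sqrt{nD/k}.
$$
*If also $d\le k/2$, then*
$$
R_n\le Cd^{3/2}\sqrt{\ln k}\,\sqrt{nD/k}.
$$

**Proof.** Each coefficient $\sum_tZ_t\chi_S(x_t)$ is distributed as a simple random walk, so its $L_4$ norm is at most $2\sqrt n$. Hölder's inequality with exponent $2d/(d-1)\le4$ gives $R_n\le2B_d\sqrt n\,D^{(d-1)/(2d)}$. The first claim follows from $D\ge(k/d)^d$.

For the second, let $J\subseteq\{1,\dots,k\}$ contain each index independently with probability $1/d$. A set of size $j\in\{1,\dots,d\}$ meets $J$ in exactly one point with probability
$$p_j=(j/d)(1-1/d)^{j-1}\ge j/(ed).$$
For $f\in\mathcal B$, $i\in J$, and $x\in\Omega$, define
$$
f_i=\sum_T\hat f(T\cup\{i\})\chi_T,\qquad\kappa_x=\sum_T\frac{\chi_T(x)\chi_T}{p_{|T|+1}},
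$$
where both sums run over $T\subseteq J^c$ with $|T|<d$. Then
$$
f(x)=\hat f(\emptyset)+\mathbf E_J\int\sum_{i\in J}f_i(w)\,x_i\,\kappa_x(w)\,d\mu(w).
$$

Extend $f$ multilinearly to $[-1,1]^k$. For $\sigma\in\{-1,1\}^J$, the polynomial $r\mapsto f(r\sigma,w_{J^c})$ has degree at most $d$ and is bounded by one on $[-1,1]$. Its derivative at zero is $\sum_i\sigma_if_i(w)$, so Bernstein's inequality for polynomials gives $\sum_{i\in J}|f_i(w)|\le d$. It follows that
$$
\left\|\sum_tZ_tK_{x_t}\right\|_*\le\left|\sum_tZ_t\right|+d\,\mathbf E_J\int\max_{i\le k}\left|\sum_tZ_tx_{t,i}\kappa_{x_t}(w)\right|d\mu(w).
$$

Martingale differences $\zeta_t$ in $\ell_q^k$ with $q\ge2$ satisfy $\mathbf E\|\sum_t\zeta_t\|_q^2\le(q-1)\sum_t\mathbf E\|\zeta_t\|_q^2$; see [16]. Taking $q=2+\ln k$, we obtain
$$R_n\le\sqrt n+Cd\sqrt{n\ln k}\,\max_{J,x}\|\kappa_x\|.$$
Finally, by (7),
$$
\|\kappa_x\|^2\le e^2d^2\sum_{j=1}^d\frac1{j^2}\binom k{j-1}\le\frac{2e^2d^2}k\sum_{j=1}^d\frac1j\binom kj\le\frac{CdD}k. \qquad □
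$$

Since $L\le k$, Theorems 2, 4, and 7 combine as follows.

**Corollary 8** *For $2\le d\le k$ and $n\ge D$,*
$$
c\le\frac{V_n}{\sqrt{nD/L}}\le\begin{cases}C&\text{if }d\ge\ln k,\\[2pt] C\min\{B_d\sqrt d,\ \ln^2k\}&\text{if }d<\ln k.\end{cases}
$$

**Remark.** Here are three cases, all for $n\ge D$.

- For fixed $d\ge2$, the regret has order $\sqrt{nk^{d-1}}$, with constants depending on $d$.
- For $d=\lfloor\alpha k\rfloor$ with fixed $0<\alpha<1/2$ and large $k$, it has order $\sqrt n\,2^{H_2(\alpha)k/2}k^{-3/4}$, with constants depending on $\alpha$. Here $H_2$ is the binary entropy.
- For $d=\lfloor k/2-\tau\sqrt k\rfloor$ with fixed $\tau\ge1$ and large $k$, it has order $\sqrt{2^kn}\,e^{-\tau^2}\tau^{-3/2}$. Thus the regret reaches the Markov order in a window of width about $\sqrt k$ below $k/2$.

For fair coin tosses, no loss at small degrees is needed. The next result shows that the method of [3, Theorem 10] cannot asymptotically improve Theorem 2 by more than an absolute constant at any degree $d\ge2$. Let $G=\sum_{|S|\le d}G_S\chi_S$ have independent standard normal coefficients, so that $\mathbf E\|G\|_*$ is the Gaussian width of $\mathcal B$.

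**Theorem 9** *For all $2\le d\le k$,*
$$
c\sqrt{D/L}\le\lim_{n\to\infty}\frac{\mathbf E\|h\|_*}{\sqrt n}=\mathbf E\|G\|_*\le C\sqrt{D/L}.
$$

**Proof.** By (5), $\mathbf E\operatorname{tr}((M_n/n-I)^2)\le D^2/n$. The increments of $h$ are bounded, so the martingale central limit theorem [11] shows that $h/\sqrt n$ converges in distribution to $G$. The expected norms converge because $\mathbf E\|h\|_*^2\le nD$.

Theorem 2 now gives the lower bound. Theorems 4 and 7 give the upper bound when $d\ge\ln k$ or $d<14$.

Suppose that $14\le d<\ln k$. Apply Lemma 6 with $n=D$, $\theta=1$, and $\lambda^2=k/44$, letting $a_t$ run through the functions $\chi_S/\sqrt D$. Now $s_r(w)=1+r/D$ for every $w$. For fixed $w'$ we therefore have
$$\mathbf E[g_n(w)g_n(w')]=e^{\lambda^2u(w)},$$
where $u\in\mathcal H$ is deterministic and has all its coefficients in $[-1/D,1/D]$. Thus $|u|\le1$ and $\|u\|^2\le1/D$.

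For $k^{-2}\le x\le1$ we have $kx^{2/d}\ge k^{5/7}\ge9ed$. Lemma 5(a), applied to $u/x$, gives $\nu_{w'}\{|u|\ge x\}\le\exp(-2\lambda^2x^{2/d})$. Since $x\le x^{2/d}$,
$$
\eta\le e^{\lambda^2/k^2}-1+\int_{k^{-2}}^1\lambda^2e^{\lambda^2x-2\lambda^2x^{2/d}}dx\le\frac1k+ke^{-k^{5/7}/44}\le\frac Ck.
$$
Lemma 6 yields $\mathbf E\|G\|_*\le C\sqrt{D/k}\le C\sqrt{D/L}$. □

## 6 Short sequences

Our upper bounds hold for every $n$, whereas Theorem 2 needs $n\ge D$. We now remove this restriction for a range of degrees. In that range, the regret per round starts to decay when $n$ is of order $D/k$, which is smaller than the number of parameters by a factor of $k$.

**Theorem 10** *If $\ln k\le d\le k/4$, then for all $n\ge1$,*
$$
c\min\left\{n,\sqrt{nD/k}\right\}\le V_n\le C\min\left\{n,\sqrt{nD/k}\right\}.
$$

**Proof.** Here $k/8\le L\le k$, so the upper bound follows from Theorem 4 and $V_n\le n/2$. For the lower bound, Theorem 2 lets us assume $n<D$. Since $V_n\ge\sqrt{n/8}$, we may also assume that $k$ exceeds any given absolute constant. In particular, $d\ge14$.

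For $w\in\Omega$, let
$$\Omega_w=\{x:|K_w(x)|\ge D/k^2\}.$$
Then $\nu_w(\Omega_w)\ge\mu(\Omega_w)D/k^4$. Lemma 5(b), applied to $k^2K_w/D$, shows that
$$
D\mu(\Omega_w)\le e^{-\alpha k} \tag{13}
$$
for an absolute $\alpha>0$. Membership in $\Omega_w$ depends only on $x\cdot w=\sum_ix_iw_i$. A nonempty level set $\{x:x\cdot w=\beta k\}$ has measure at least $e^{-k\phi(\beta)}/(k+1)\ge e^{-\beta^2k}/(k+1)$. So, for large $k$, every $x\in\Omega_w$ satisfies
$$
(x\cdot w)^2\ge\alpha k^2/2. \tag{14}
$$

Call a time $t$ *good* if $|X_s\cdot X_t|\le\alpha k/4$ for all $s\ge1$ with $t-k<s<t$. This event is predictable. Each $X_s\cdot X_t$ is a sum of $k$ independent signs, so $t$ is good with probability at least $1/2$. Hence Lemma 3 applies to
$$
\tilde h=\sum_{t\text{ good}}Z_tK_{X_t}.
$$
We claim that, with probability tending to one as $k\to\infty$, uniformly in $d$ and $n$,
$$
\|\tilde h\|_\infty\le C\left(D+\sqrt{nDk}\right). \tag{15}
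$$
Since $\|h\|_*\ge\langle h,\tilde h\rangle/\|\tilde h\|_\infty$, the claim and Lemma 3 imply the theorem. To prove it, we split $\tilde h(w)$ according to whether $X_t\in\Omega_w$.

Suppose that $X_t\in\Omega_w$ at $r$ good times within a block of $k$ consecutive times. The Gram matrix of these $r$ vectors has norm at most $k+r\alpha k/4$. By (14),
$$r\alpha k^2/2\le k(k+r\alpha k/4),$$
and thus $r\le4/\alpha$.

Vectors $X_t$ at times at least $k$ apart are independent. Put $r_0=\lceil1/\alpha\rceil$. By (13), the probability that some $\Omega_w$ is visited at $r_0$ such separated times is at most $2^ke^{-\alpha kr_0}\le(2/e)^k$. Outside this event, the visits to each $\Omega_w$ are covered by fewer than $r_0$ blocks of $k$ consecutive times. The good visits then contribute at most $4r_0D/\alpha$ to $|\tilde h(w)|$.

The other terms of $\tilde h(w)$ have predictable coefficients, whose squares sum to at most
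$$
Q_w=\sum_{t=1}^n\min\{K_w(X_t)^2,\ D^2/k^4\}.
$$
Within each residue class of $t$ modulo $k$, these summands are independent and have mean at most $D$. For independent $Y_i\in[0,b]$, the bound $\mathbf Ee^{Y_i/b}\le e^{2\mathbf EY_i/b}$ gives
$$\mathbf P\Big\{\sum_i Y_i>2\sum_i\mathbf EY_i+kb\Big\}\le e^{-k}.$$
So, except with probability $k(2/e)^k$, all $w$ satisfy
$$
Q_w\le2(n+k)D+D^2/k^2\le Q,\qquad\text{where }Q=2nD+D^2/k.
$$
By (4) and a union bound, these terms contribute at most $\sqrt{2kQ}$ to every $|\tilde h(w)|$, except with an additional probability $2(2/e)^k$. This proves (15). □

## 7 Conclusion and remarks

For $n\ge D$, Theorem 2 limits how far the parameter-counting bound $\sqrt{nD}$ can be improved for polynomial experts: the gain is at most of order $\sqrt L$. For $d\ge2$, this gain is attained when $d\ge\ln k$, and also when $d$ is bounded. In these cases fair coin tosses are least favorable up to a constant factor. The upper bounds were proved for $R_n$, so they also apply when the points $x_t$ are chosen by an adversary instead of being read from the sequence.

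Two cases are not settled here. When $d\to\infty$ with $d=o(\ln k)$, our bounds on $V_n$ differ by a factor of at most $C\ln^2k$. Theorem 9 suggests that the lower bound has the correct order there too, but we have not proved this. For $n<D$, we have proved matching bounds only when $\ln k\le d\le k/4$.
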